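# The Projected Reflected Gradient Method Can Diverge for Every Step Size When the Operator Is Pseudo-Monotone on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities whose operator is Lipschitz continuous on the whole space and pseudo-monotone on the feasible set. In finite dimensions, the reflected subgradient-extragradient method of Gibali, Iyiola, Akinyemi, and Shehu converges on all solvable problems of this kind. We show that it cannot be replaced by Malitsky's cheaper projected reflected gradient method. There is a single smooth problem in $\mathbb R^3$ on which the latter diverges for every step size, from all sufficiently distant feasible starting points. We also determine its worst-case complexity with the best constant step size. On boxes of fixed dimension $d\ge3$, reaching relative residual $\epsilon$ takes $\Theta(\epsilon^{-4})$ iterations, against $O(\epsilon^{-2})$ for the subgradient-extragradient variant. Under the weaker Minty condition, it takes $\Theta(\min\{d\epsilon^{-4},\epsilon^{-6}\})$ iterations on boxes in $\mathbb R^d$, $d\ge3$, and $\Theta(\epsilon^{-6})$ on arbitrary closed convex sets in Hilbert spaces.

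**Keywords:** reflected step; variational inequality; pseudo-monotone mapping; Minty condition; lower bound

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $L$-Lipschitz continuous. The variational inequality (VI) asks for $z\in C$ with

$$\langle Az,x-z\rangle\ge0\quad\forall x\in C.\tag{1}$$

We write $VI(C,A)$ for its solution set.

The extragradient method [1] and the subgradient-extragradient method [2] evaluate $A$ twice per iteration. Malitsky's projected reflected gradient method (PRG) [3] needs one evaluation and one projection. Given $x_0,x_1\in C$, it computes

$$w_n=2x_n-x_{n-1},\qquad x_{n+1}=P_C(x_n-\lambda Aw_n).\tag{2}$$

It converges weakly on solvable problems if $A$ is monotone on $H$ and $0<\lambda L<\sqrt2-1$.

Gibali et al. [4] combined the reflected step with a half-space correction:

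$$\begin{cases}w_n=2x_n-x_{n-1},\qquad y_n=P_C(w_n-\lambda_nAw_n),\\ b_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\qquad T_n=\{x:\langle b_n,x-y_n\rangle\le0\},\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_{T_n}(w_n).\end{cases}\tag{3}$$

Here $\{\alpha_n\}$ is positive and nondecreasing with $\sup_n\alpha_n<1/2$. The step sizes follow the rule $\lambda_{n+1}=\min\{\lambda_n,\mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$, where $\mu\in(0,1)$ and the quotient is $+\infty$ if $Aw_n=Ay_n$.

Remark 1 of [4] contrasts the two methods: (3) is analyzed for pseudo-monotone operators, and (2) for monotone ones. The theorem of [4] assumes pseudo-monotonicity on $H$. However, Example 4 of that paper asserts this property on the feasible set, and in finite dimensions the proof needs no more (see Proposition 1 below). This raises the question of whether the result can be improved by using the cheaper method (2), perhaps with a smaller step size.

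The later theory of (2) covers variable steps and extrapolation parameters [5,6], inclusions [7], and last-iterate rates [8], all under monotonicity. In [9], monotonicity is weakened to the star condition $\langle Ax-Az,x-z\rangle\ge0$. Shehu [10] imposes monotonicity on all of $H$ because $w_n$ may be infeasible. The golden ratio method [11] and an averaged variant of (2) [12] instead keep their evaluation points feasible. The counterexamples to (2) that we know of, such as those in [10] and, for inclusions, [13], are linear and disappear when the step size is reduced.

We answer the question in the negative and measure the loss.

- **Divergence (Theorem 1).** One smooth operator, pseudo-monotone on a slab in $\mathbb R^3$, makes (2) diverge for every step size from all sufficiently distant feasible starting points. The step size and the extrapolation parameter may even vary within a compact subset of $(0,\infty)$.
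- **Cycles (Theorem 2).** For every $\lambda\le1/L$ and $t\in[0,1)$, method (2) can cycle on a compact box $C$ although $A$ is strongly pseudo-monotone on $C+t(C-C)$. For problems with a zero of $A$ in $C$ and $\lambda L\le1/3$, this is impossible at $t=1$.
- **Exact rates (Theorem 3).** We give matching upper and lower bounds for the best residual after $N\ge(\lambda L)^{-2}$ steps, for all $\lambda\le1/L$. They cover pseudo-monotone problems on boxes of fixed dimension $d\ge3$. Under the Minty condition, they cover boxes uniformly in $d\ge3$, and arbitrary feasible sets.

All our examples have $Az=0$, so they also show that the star condition cannot be restricted to $x\in C$. None of the divergent or cycling examples is pseudo-monotone on the whole space.

Section 2 collects definitions and a test for pseudo-monotonicity. Section 3 contains the main results. Section 4 compares the two methods and examines the hypotheses, and Section 5 concludes.

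## 2. Preliminaries

**Definition 1** ([14,15])**.** *The operator $A$ is pseudo-monotone on a set $K$ if, for all $x,y\in K$,*

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

*It is strongly pseudo-monotone on $K$ if the conclusion can be replaced by $\langle Ay,y-x\rangle\ge\gamma\|y-x\|^2$ for some fixed $\gamma>0$.*

**Definition 2.** *A point $z\in C$ is a Minty point if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$.*

For continuous $A$, every Minty point solves (1). If $A$ is pseudo-monotone on $C$, every solution is a Minty point.

**Definition 3.** *The residual at $x\in C$ is $\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x))$, where $N_C$ is the normal cone. A box in $\mathbb R^d$ is a product of closed intervals, possibly unbounded.*

**Lemma 1** (Kirszbraun [16])**.** *A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

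The next test goes back to Karamardian, Schaible, and Crouzeix [15]. We prove the form that we need.

**Lemma 2.** *Let $B:\mathbb R^d\to\mathbb R^d$ be $C^1$, and let $K$ be compact and convex. Suppose that $\langle B'(x)k,k\rangle>0$ whenever $x\in K$, $k\ne0$, and $\langle Bx,k\rangle=0$. Then $B$ is strongly pseudo-monotone on $K$.*

**Proof.** By compactness, there are $\gamma,\Lambda>0$ with $\langle B'(x)k,k\rangle+\Lambda|\langle Bx,k\rangle|\ge\gamma$ for $x\in K$ and $\|k\|=1$. Let $x$ and $y=x+\ell k$ lie in $K$, where $\|k\|=1$ and $\ell>0$. Put $g(s)=\langle B(x+sk),k\rangle$, so that $g'+\Lambda|g|\ge\gamma$ on $[0,\ell]$.

If $g(0)\ge0$, then $g$ stays nonnegative, since $g'>0$ at its zeros. Integration gives $g(\ell)\ge\gamma\ell e^{-\Lambda\ell}$. Hence $\langle By,y-x\rangle\ge\gamma e^{-\Lambda\operatorname{diam}K}\|y-x\|^2$. □

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write its points as $(u,\xi)$, with $u=\rho e^{i\varphi}$. The following lemma adds a vertical force to a rotation without destroying pseudo-monotonicity. The force may oscillate rapidly in $\varphi$, because $\varphi$ changes little in the directions orthogonal to the operator.

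**Lemma 3.** *Let $V\in C^2(\mathbb R^2)$ satisfy $\nabla^2V(u)\succeq\kappa(u)I$ with $\kappa(u)>0$. Let $f\in C^1(\mathbb R^2)$ vanish near $0$, and let $\bar\xi>0$. Suppose that, for $u\ne0$,*

$$\frac{|f_\varphi|}{\rho^2}\,(\bar\xi+|f|)\le\frac12,\qquad\Big(|f_\rho|+\frac{|f_\varphi|\,|\nabla V|}{\rho^2}\Big)^2<2\kappa.\tag{4}$$

*Then the operator*

$$B(u,\xi)=\big(-iu+\nabla V(u),\ \xi-f(u)\big)\tag{5}$$

*is strongly pseudo-monotone on every compact convex subset of $\{|\xi|\le\bar\xi\}$.*

**Proof.** We apply Lemma 2. At $u=0$, the form $\langle B'k,k\rangle$ is positive definite. For $u\ne0$, write

$$\nabla f=e-\frac{f_\varphi}{\rho^2}(-iu+\nabla V),\qquad e=f_\rho\frac u\rho+\frac{f_\varphi}{\rho^2}\nabla V.$$

Let $k=(k_1,k_2)\ne0$ be orthogonal to $B(u,\xi)$. Then

$$\langle\nabla f,k_1\rangle=\langle e,k_1\rangle+\frac{f_\varphi}{\rho^2}(\xi-f)k_2.$$

By (4),

$$\langle B'k,k\rangle=\langle\nabla^2Vk_1,k_1\rangle+k_2^2-k_2\langle\nabla f,k_1\rangle\ge\kappa|k_1|^2+\tfrac12k_2^2-|e||k_1||k_2|>0.\qquad\square$$

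## 3. Main Results

We work with the following conditions.

**Condition 1.** *$C\subseteq H$ is nonempty, closed, and convex, and $A$ is $L$-Lipschitz continuous on $H$.*

**Condition 2.** *$A$ is pseudo-monotone on $C$, and $VI(C,A)\ne\emptyset$.*

**Condition 3** (Minty condition)**.** *There is a Minty point $z\in C$.*

Condition 2 implies Condition 3. For method (2), we put $\tau=\lambda L$.

### 3.1. Divergence

We consider the following generalization of (2):

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(x_n-\lambda_nAw_n).\tag{6}$$

**Theorem 1.** *Let $C=\mathbb R^2\times[-1,1]$. There is a Lipschitz continuous $C^\infty$ operator $A:\mathbb R^3\to\mathbb R^3$ with the following properties.*

*(i) $A$ is pseudo-monotone on $C$, strongly so on bounded subsets of $C$, and $VI(C,A)=\{0\}$.*

*(ii) For all $0<a\le b$, there is $R_0$ such that $\|x_n\|\to\infty$ for every sequence generated by (6) with*

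$$\lambda_n,\theta_n\in[a,b],\qquad x_0,x_1\in C,\qquad\|x_1\|\ge R_0,\qquad\|x_1-x_0\|\le1.$$

In the construction, the iterates rotate around the vertical axis while an oscillating force throws them from one face of the slab to the other. The reflected point overshoots the upper face, and there $A$ pushes the iterates outward. Far from the axis, these pushes outweigh the inward drift.

**Proof.** Put $[u]=\sqrt{1+|u|^2}$ and $V(u)=\frac34[u]^{4/3}$. Choose a nonnegative $\chi\in C_c^\infty((-1,1))$ with $\sum_{j\in\mathbb Z}\chi(s-j)=1$ for all $s$. For a small constant $\varepsilon>0$, let

$$f(u)=\varepsilon\rho^{2/3}\sum_{j\ge1}\chi(\log_4\rho-j)\sin(2^j\varphi).$$

This function vanishes for $\rho\le1$. Choose $\sigma\in C_c^\infty(\mathbb R)$ with $\sigma(\xi)=\xi$ on $[-1,1]$. Let $D(\xi)=e^{-1/(\xi-1)}$ for $\xi>1$, and $D(\xi)=0$ otherwise. Define

$$A(u,\xi)=[u]^{-5/9}\big(-iu+\nabla V(u),\ \sigma(\xi)-f(u)\big)-D(\xi)\Big(\frac u{[u]},\,0\Big).\tag{7}$$

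**Claim 1.** *For small $\varepsilon$, the operator $A$ is smooth and Lipschitz continuous, and (i) holds.*

Only indices with $2^j<2\sqrt\rho$ contribute to $f$. Thus, for $\rho\ge1$ and a constant $K$ depending only on $\chi$,

$$|f|\le\varepsilon\rho^{2/3},\qquad|f_\varphi|\le2\varepsilon\rho^{7/6},\qquad|f_\rho|\le K\varepsilon\rho^{-1/3}.$$

In particular, $|\nabla f|=O(\rho^{1/6})$. So every term in (7) is smooth with bounded derivative.

We have $\nabla V=[u]^{-2/3}u$ and $\nabla^2V\succeq\kappa I$ with $\kappa=\frac13[u]^{-2/3}$. Take $\bar\xi=1$. For $\rho\ge1$, the left-hand sides in (4) are at most $2\varepsilon(1+\varepsilon)$ and $(K+2)^2\varepsilon^2\rho^{-2/3}$. Hence (4) holds for small $\varepsilon$, which we now fix.

On $C$, the operator $A$ is a positive continuous multiple of (5). Lemma 3 gives strong pseudo-monotonicity on bounded subsets of $C$. Since $A0=0$, the origin is the unique solution.

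From now on, implied constants depend only on $a$, $b$, and $A$. Write

$$x_n=(u_n,\xi_n),\qquad w_n=(p_n,\zeta_n),\qquad u_n=\rho_ne^{i\varphi_n},\qquad h_n=\rho_n^{-5/9}.$$

Call $n$ *regular* if $|u_n-u_{n-1}|\le2b\rho_n^{4/9}$.

**Claim 2.** *If $n$ is regular and $\rho_n$ is large, then $n+1$ is regular and, for a suitable choice of $\varphi_{n+1}$,*

$$\rho_{n+1}=\rho_n+\lambda_nD(\zeta_n)+O(\rho_n^{-1/9}),\qquad\varphi_{n+1}=\varphi_n+\lambda_nh_n+O(h_n^2).\tag{8}$$

Regularity gives $p_n=u_n(1+O(h_n))$ and $[p_n]=\rho_n(1+O(h_n))$. The variable $u$ is unconstrained, so

$$u_{n+1}=u_n+\lambda_n\Big(i[p_n]^{-5/9}-[p_n]^{-11/9}+\frac{D(\zeta_n)}{[p_n]}\Big)p_n.$$

Since $0\le D\le1$, it follows that

$$\frac{u_{n+1}}{u_n}=1+i\lambda_nh_n+\frac{\lambda_nD(\zeta_n)}{\rho_n}+O(h_n^2).$$

Taking the modulus and the argument yields (8), because $\rho_nh_n^2=\rho_n^{-1/9}$. Moreover, $|u_{n+1}-u_n|\le(b+o(1))\rho_n^{4/9}\le2b\rho_{n+1}^{4/9}$.

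**Claim 3.** *There is $c_0>0$ with the following property. Let $n_0$ be regular, let $\rho=\rho_{n_0}$ be large, and put $T=\lceil200\rho^{1/18}/a\rceil$. Then all $n\in[n_0,n_0+T]$ are regular and satisfy $\rho_n\ge\rho-1$, and $\rho_{n_0+T}\ge\rho+c_0$.*

Over $T$ steps, the radial errors in (8) add up to $O(\rho^{-1/18})$. Induction with Claim 2 gives regularity and $\rho-1\le\rho_n\le\rho+(b+1)T$ throughout this window. Put $h=\rho^{-5/9}$. In the window,

$$ah/2\le\varphi_{n+1}-\varphi_n\le2bh,\qquad|\arg p_n-\varphi_n|\le K_1h,$$

for a constant $K_1$ and a suitable choice of $\arg p_n$.

Let $k=\lfloor\log_4\rho\rfloor-1$, so that $\sqrt\rho/4<2^k\le\sqrt\rho/2$. In the window, only the indices $k\le j\le k+3$ contribute to $f(p_n)$, and their weights sum to one. Choose $\varphi^*\in2\pi2^{-k}\mathbb Z$ with

$$2\pi2^{-k}\le\varphi^*-\varphi_{n_0}<4\pi2^{-k}.$$

Let $m>n_0$ be the first index with $\varphi_m\ge\varphi^*$. Then

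$$2\pi\rho^{1/18}/b\le m-n_0\le32\pi\rho^{1/18}/a+1.$$

Fix an integer $\ell$, independent of $\rho$, with $(\ell-1)a/2\ge K_1+1$. For large $\rho$, the indices $m-\ell,\dots,m+\ell+2$ lie in the window, and

$$h\le\pm(\arg p_{m\pm\ell}-\varphi^*)=O(h).$$

For the contributing indices $j$, we have $2^j\varphi^*\in2\pi\mathbb Z$ and $2^jh=O(\rho^{-1/18})$. Hence $\pm\sin(2^j\arg p_{m\pm\ell})\ge\frac2\pi2^kh$. Therefore, for some $c>0$,

$$\pm[p_{m\pm\ell}]^{-5/9}f(p_{m\pm\ell})\ge c\,\rho^{-5/9+2/3+1/2-5/9}=c\,\rho^{1/18}.$$

The vertical coordinate obeys

$$\xi_{n+1}=P_{[-1,1]}\Big(\xi_n+\lambda_n[p_n]^{-5/9}\big(f(p_n)-\sigma(\zeta_n)\big)\Big).$$

So, for large $\rho$, we get $\xi_{m-\ell+1}=-1$ and $\xi_{m+\ell+1}=1$.

Such a quick crossing forces an overshoot. Put $s_n=1-\xi_n\ge0$, $\nu=a/(1+a)$, and $\varepsilon_0=\nu^{2\ell}/(2\ell)$. We have

$$\zeta_n-1=\theta_ns_{n-1}-(1+\theta_n)s_n.$$

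Suppose that $\zeta_n\le1+\varepsilon_0$ for all $m-\ell+2\le n\le m+\ell+1$. Then $s_n\ge\nu s_{n-1}-\varepsilon_0$ for these $n$, which gives the contradiction

$$0=s_{m+\ell+1}\ge2\nu^{2\ell}-2\ell\varepsilon_0>0.$$

Thus $D(\zeta_n)\ge D(1+\varepsilon_0)$ for one of these $n$. Summing (8), we obtain

$$\rho_{n_0+T}\ge\rho+aD(1+\varepsilon_0)-O(\rho^{-1/18}).$$

Claim 3 follows with $c_0=aD(1+\varepsilon_0)/2$.

If $R_0$ is large, the index $1$ is regular, and Claim 3 applies to consecutive windows indefinitely. Hence $\rho_n\to\infty$. □

**Remark 1.** *The parameters in Theorem 1 may depend on the iterates. For example, a self-adaptive rule of the type used in (3) keeps $\lambda_n$ in $[\min\{\lambda_1,\mu/L\},\lambda_1]$, so it does not prevent divergence.*

### 3.2. Cycles

For $t\ge0$, let $C_t=C+t(C-C)$. Method (2) evaluates $A$ only on $C_1$.

**Theorem 2.** *Let $L>0$, $0<\tau=\lambda L\le1$, and $0\le t<1$. There are a compact box $C\subset\mathbb R^3$ and an $L$-Lipschitz operator $A:\mathbb R^3\to\mathbb R^3$ such that:*

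*(i) $A$ is strongly pseudo-monotone on $C_t$, $0\in\operatorname{int}C$, and $A0=0$;*

*(ii) method (2) has a periodic orbit of constant norm $R\ge1$ with*

$$\operatorname{res}(x_n)\ge\frac{(1-t)^2}{900}\,\tau LR\quad\forall n.$$

**Proof.** Let

$$k=\Big\lceil\frac{28}{(1-t)\tau}\Big\rceil,\qquad\vartheta=\frac\pi{k^2},\qquad q=e^{i\vartheta},\qquad\beta+i\omega=\frac{q-1}{2-\bar q}.$$

Explicitly,

$$\beta=\frac{(1-\cos\vartheta)(2\cos\vartheta-1)}{5-4\cos\vartheta},\qquad\omega=\frac{\sin\vartheta\,(3-2\cos\vartheta)}{5-4\cos\vartheta}.$$

Hence $k^{-2}\le\omega\le\pi k^{-2}$ and $0<\beta\le\omega\tan(\vartheta/2)\le2\omega k^{-2}$. Put

$$\eta=\frac\omega{8k},\qquad\gamma=\beta+\frac\omega{k^2}\le\frac{3\omega}{k^2},\qquad C=[-2,2]^2\times[-\eta,\eta].$$

Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ that is supported in $[1/2,3]$, equals one on $[1,2]$, and has $|\chi'|\le3$. Let $\varphi_0=\arg(2-\bar q)$, and let $B$ be the operator (5) with

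$$V(u)=\frac{|u|^2}{2k^2},\qquad f(u)=-\frac{\chi(\rho)}{4k}\cos\big(k^2(\varphi-\varphi_0)\big).$$

Let $P$ be the projection onto the disc $|u|\le2$, and define

$$\lambda A(u,\xi)=\omega B(u,\xi)-\gamma D(\xi)(Pu,0),\qquad D(\xi)=\min\Big\{1,\frac{(|\xi|-(1+2t)\eta)_+}{2(1-t)\eta}\Big\}.$$

**Claim 1.** *Property (i) holds.*

On the support of $f$, we have

$$\rho\ge\frac12,\qquad|f|\le\frac1{4k},\qquad|f_\varphi|\le\frac k4,\qquad|f_\rho|\le\frac3{4k}.$$

Take $\bar\xi=3\eta$ and $\kappa=k^{-2}$. The left-hand sides in (4) are at most $\frac{3\omega}8+\frac14\le\frac12$ and $\frac{25}{16k^2}<2\kappa$. On $C_t$ we have $|\xi|\le(1+2t)\eta$, and so $\lambda A=\omega B$. Lemma 3 applies, and clearly $A0=0$.

**Claim 2.** *$A$ is $L$-Lipschitz continuous.*

The Lipschitz constant of $B$ is at most $2+\frac3{4k}+\frac k2\le k$. Hence that of $\lambda A$ is at most

$$\omega k+\gamma+\frac\gamma{(1-t)\eta}\le\frac\pi k+\frac{3\pi}{k^4}+\frac{24}{(1-t)k}\le\frac{28}{(1-t)k}\le\tau.$$

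**Claim 3.** *The sequence $x_n=(q^n,(-1)^n\eta)$ satisfies (2) and (ii).*

Its reflected points are $w_n=(p_n,3(-1)^n\eta)$, where $p_n=(2-\bar q)q^n$ and $1\le|p_n|\le2$. At these points, $D=1$ and $f(p_n)=-(-1)^n/(4k)$. Thus

$$\lambda Aw_n=\big(-(\beta+i\omega)p_n,\ (-1)^n(2+3\omega)\eta\big),$$

and

$$x_n-\lambda Aw_n=\big(q^{n+1},\ (-1)^{n+1}(1+3\omega)\eta\big).$$

The projection of this point onto $C$ is $x_{n+1}$.

The normal cone at $x_n$ is vertical, so

$$\lambda\operatorname{res}(x_n)\ge\omega\ge k^{-2}\ge(1-t)^2\tau^2/29^2.$$

Since $R=\sqrt{1+\eta^2}\le1.01$, property (ii) follows. □

### 3.3. Exact Rates

For a sequence generated by (2) and a Minty point $z$, put

$$R=\max\{\|x_0-z\|,\|x_1-z\|\},\qquad v_n=x_n-x_{n-1},\qquad\Delta_n=v_{n+1}-v_n=x_{n+1}-w_n.$$

We first prove an upper bound by viewing (2) as an inexact proximal point method in the sense of Rockafellar [17].

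**Lemma 4.** *Assume Conditions 1 and 3, and let $0<\tau\le1$. Put $\delta=\min\{\tau\sqrt d,\sqrt\tau\}$ if $C$ is a box in $\mathbb R^d$, and $\delta=\sqrt\tau$ otherwise. There is an absolute constant $K$ such that*

$$\min_{2\le n\le N+1}\operatorname{res}(x_n)\le KLR\Big(\delta+\frac1{\tau\sqrt N}\Big)\quad\forall N\ge1.$$

**Proof.** Define

$$e_n=\lambda(Ax_{n+1}-Aw_n),\qquad r_{n+1}=e_n-v_{n+1}.\tag{9}$$

Then $\|e_n\|\le\tau\|\Delta_n\|$ and $r_{n+1}\in\lambda(Ax_{n+1}+N_C(x_{n+1}))$. For an integer $M\ge1$, set

$$E=\tau\sum_{n=1}^M\|\Delta_n\|,\qquad S=\Big(\sum_{n=1}^{M+1}\|v_n\|^2\Big)^{1/2}.$$

Since $z=P_C(z-\lambda Az)$ and $\|w_1-z\|\le3R$, we have $\|x_2-z\|\le4R$. Hence $\|v_1\|\le2R$, $\|v_2\|\le5R$, and $\|\Delta_1\|\le7R$.

**Claim 1.** *We have*

$$\Big(\sum_{n=2}^{M+1}\|r_n\|^2\Big)^{1/2}\le R+E,\qquad S\le3R+2E.\tag{10}$$

Condition 3 gives $\langle r_{n+1},x_{n+1}-z\rangle\ge0$. Since $x_{n+1}+r_{n+1}=x_n+e_n$,

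$$\|x_{n+1}-z\|^2+\|r_{n+1}\|^2\le\|x_n-z+e_n\|^2.$$

So $Q_n=\big(\|x_n-z\|^2+\sum_{j=2}^n\|r_j\|^2\big)^{1/2}$ satisfies $Q_{n+1}\le Q_n+\|e_n\|$. This proves the first inequality. The second follows from $v_{n+1}=e_n-r_{n+1}$ and $\|v_1\|\le2R$.

**Claim 2.** *We have*

$$E\le12R+\big(3\delta+6\tau\delta\sqrt M\big)S.\tag{11}$$

For $n\ge2$, put $g_n=\lambda(Aw_{n-1}-Aw_n)$. Since $w_n-w_{n-1}=2v_n-v_{n-1}$,

$$\Big(\sum_{n=2}^M\|g_n\|^2\Big)^{1/2}\le3\tau S.$$

The points $x_{n+1}$ and $x_n$ are the projections of two points whose difference is $v_n+g_n$.

Suppose first that $\delta=\sqrt\tau$. Firm nonexpansiveness gives $\|v_{n+1}\|^2\le\langle v_{n+1},v_n+g_n\rangle$, that is,

$$\|\Delta_n\|^2\le\|v_n\|^2-\|v_{n+1}\|^2+2\langle v_{n+1},g_n\rangle.$$

Hence $\sum_{n=j}^M\|\Delta_n\|^2\le\|v_j\|^2+6\tau S^2$ for $2\le j\le M$.

Let $k=\lceil1/\tau\rceil\le2/\tau$. Any $k$ or fewer of the terms $\|\Delta_1\|,\dots,\|\Delta_M\|$ have sum at most $2\sqrt k\,S$. This settles the case $M\le k$. If $M>k$, choose $j\in\{2,\dots,k+1\}$ with $\|v_j\|^2\le\tau S^2$, and split the sum at $j$. This gives

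$$E\le\tau\big(2\sqrt k+\sqrt{7\tau M}\big)S\le\big(3\delta+3\tau\delta\sqrt M\big)S.$$

Suppose next that $C$ is a box and $\delta=\tau\sqrt d\le1$. Each coordinate of $v_{n+1}$ lies between $0$ and the corresponding coordinate of $v_n+g_n$. In the $\ell^1$ norm, therefore,

$$\|\Delta_n\|_1\le\|v_n+g_n\|_1-\|v_{n+1}\|_1+\|g_n\|_1\le\|v_n\|_1-\|v_{n+1}\|_1+2\|g_n\|_1.$$

Summing over $2\le n\le M$ and adding $\|\Delta_1\|$ gives $E\le\tau\big(12\sqrt d\,R+6\tau\sqrt{dM}\,S\big)$. This proves (11).

To conclude, assume that $\delta\le1/48$, and take $M=\min\{N,\lfloor(48\tau\delta)^{-2}\rfloor\}\ge1$. Then (11) gives $E\le12R+S/4$, and (10) yields $E\le26R$. Using (10) again,

$$\min_{2\le n\le M+1}\operatorname{res}(x_n)\le\frac{27R}{\lambda\sqrt M}\le27LR\Big(\frac1{\tau\sqrt N}+48\sqrt2\,\delta\Big).$$

If $\delta>1/48$, then $\tau\ge\delta^2>48^{-2}$. In this case (10) with $M=1$ gives $\operatorname{res}(x_2)\le8LR/\tau\le K\delta LR$. □

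The next lemma shows that the dependence on $d$ in Lemma 4 is correct. It uses many coordinates that hit the boundary one after another.

**Lemma 5.** *Let $L>0$, $0<\tau=\lambda L\le1$, and let $m$ be an integer with $2\le m\le300/\tau$. Put $C=\mathbb R^2\times[0,\infty)^{2m}$. There is an $L$-Lipschitz operator $A$ on $\mathbb R^{2m+2}$, with $\langle Ax,x\rangle=0$ on $C$, for which (2) has a periodic orbit satisfying*

$$1\le\|x_n\|\le\sqrt2,\qquad\operatorname{res}(x_n)\ge c\,\tau\sqrt m\,L\quad\forall n.$$

*Here $c>0$ is an absolute constant.*

**Proof.** Put $\varepsilon=\tau/300$, so that $\varepsilon m\le1$. Since $\varepsilon^2m^{3/2}\le1$, we can choose

$$\tfrac12\varepsilon^2\sqrt m\le\vartheta\le\varepsilon^2\sqrt m$$

such that $\pi/(m\vartheta)$ is an integer. Note that $\vartheta\le\varepsilon$ and $m\vartheta\le1$. Put $q=e^{i\vartheta}$ and $s=\varepsilon\vartheta m^{-3/2}$.

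Define two $2m$-periodic sequences by

$$\begin{aligned}&h_k=k^2(m-k),&&\psi_k=h_{k+1}-h_k&&(0\le k<m),\\&h_k=0,&&\psi_k=-(m-1)(2m-1-k)&&(m\le k<2m).\end{aligned}$$

For $1\le k<m$ we have $\psi_k-\psi_{k-1}=2m-6k$, and the remaining differences are $0$ or $m-1$. For all $k$,

$$h_{k+1}=\max\{0,h_k+\psi_k\},\qquad0\le h_k\le m^3,\qquad|\psi_k|\le m^2,\qquad|\psi_{k+1}-\psi_k|\le4m.$$

For $n\in\mathbb Z$, define points of $\mathbb C\times\mathbb R^{2m}$ by

$$x_n=\big(q^n,\ (sh_{n+j})_{j=1}^{2m}\big),\qquad a_n=-\big((q-1)q^n,\ (s\psi_{n+j})_{j=1}^{2m}\big).$$

Then $x_{n+1}=P_C(x_n-a_n)$, and both sequences have period $2\pi/\vartheta$. We must construct $A$ with $\lambda Aw_n=a_n$.

Since $sm^{5/2}\le\vartheta$, the bounds above give

$$1\le\|x_n\|^2\le2,\qquad\|v_n\|^2\le2\vartheta^2,\qquad1\le\|w_n\|\le3,$$

$$\|a_n\|\le2\vartheta,\qquad\|a_{n+1}-a_n\|\le\vartheta^2+4ms\sqrt{2m}\le7\varepsilon\vartheta.$$

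If $|n-n'|\le\pi/\vartheta$, then $\|w_n-w_{n'}\|\ge|q^n-q^{n'}|\ge\frac2\pi\vartheta|n-n'|$. Hence the assignment $0\mapsto0$, $w_n\mapsto a_n$ is $11\varepsilon$-Lipschitz. Let $G$ be an extension given by Lemma 1, and put

$$G^\perp x=Gx-\frac{\langle Gx,x\rangle}{\|x\|^2}\,x,\qquad G^\perp0=0.$$

The orthogonal projections onto $\mathbb Rx$ and $\mathbb Ry$ differ in norm by at most $\|x-y\|/\|y\|$, and $\|Gy\|\le11\varepsilon\|y\|$. Therefore $G^\perp$ is $22\varepsilon$-Lipschitz.

It remains to restore the radial component at the points $w_n$. One linear isometry maps $x_n$ to $x_{n+1}$ and $a_n$ to $a_{n+1}$ for all $n$. So $\beta=\langle a_n,w_n\rangle/\|w_n\|^2$ does not depend on $n$.

The vector $a_n+v_{n+1}$ is supported on the coordinates whose phase $k=n+j \bmod 2m$ lies in $[m,2m)$. On these coordinates, $w_n$ vanishes except at phase $m$, where it equals $-\eta$ with

$$\eta=s(m-1)^2,\qquad\tfrac14\varepsilon\vartheta\sqrt m\le\eta\le\vartheta.$$

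Thus $\operatorname{dist}(w_n,C)\ge\eta$ and $\langle a_n+v_{n+1},w_n\rangle=-\eta^2$. Since $\|x_{n+1}\|=\|x_n\|$, we also have

$$|\langle v_{n+1},w_n\rangle|=\big|-\tfrac12\|v_{n+1}\|^2+\langle v_{n+1},v_n\rangle\big|\le3\vartheta^2.$$

Consequently, $|\beta|\le4\vartheta^2$ and $|\beta|/\eta\le16\varepsilon$.

Let $P$ be the projection onto the ball of radius $3$ centered at $0$, and define

$$\lambda Ax=G^\perp x+\beta\min\Big\{1,\frac{\operatorname{dist}(x,C)}\eta\Big\}Px.$$

Then $\lambda Aw_n=a_n$, and $\langle Ax,x\rangle=0$ on $C$. The Lipschitz constant of $\lambda A$ is at most $22\varepsilon+4\vartheta^2+48\varepsilon\le\tau/4$.

The first component is unconstrained, and $\|w_n-x_n\|=\|v_n\|$. Hence

$$\lambda\operatorname{res}(x_n)\ge|q-1|-\tfrac14\|v_n\|\ge\frac\vartheta4\ge\frac{\varepsilon^2\sqrt m}8.\qquad\square$$

Consider the following classes of problems satisfying Condition 1:

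- $\mathcal P_d$: $C$ is a box in $\mathbb R^d$, and Condition 2 holds;
- $\mathcal M_d$: $C$ is a box in $\mathbb R^d$, and Condition 3 holds;
- $\mathcal M$: $H$ and $C$ are arbitrary, and Condition 3 holds.

For a class $\mathcal F$, define

$$W_{\mathcal F}(\tau,N)=\sup\ \frac1{LR}\min_{2\le n\le N+1}\operatorname{res}(x_n).$$

The supremum runs over all problems in $\mathcal F$, all Minty points $z$, and all $x_0,x_1\in C$ with $R>0$. The sequence is generated by (2) with $\lambda=\tau/L$. We write $\asymp$ for equality up to positive constant factors.

**Theorem 3.** *Let $d\ge3$, $0<\tau\le1$, and $N\ge\tau^{-2}$. Then*

$$\begin{aligned}W_{\mathcal P_d}(\tau,N)&\asymp\tau+\frac1{\tau\sqrt N},\\ W_{\mathcal M_d}(\tau,N)&\asymp\min\{\tau\sqrt d,\sqrt\tau\}+\frac1{\tau\sqrt N},\\ W_{\mathcal M}(\tau,N)&\asymp\sqrt\tau+\frac1{\tau\sqrt N}.\end{aligned}$$

*The upper constant in the first line depends on $d$. All other constants are absolute.*

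**Proof.** Lemma 4 gives the upper bounds. For the lower bounds, it suffices to treat the two summands separately. An example embeds in higher dimensions by adding free coordinates in which the operator and the iterates vanish.

Theorem 2 with $t=0$ gives the lower bound $\tau/900$ for all three classes. This settles the first summand for $\mathcal P_d$, and for $\mathcal M_d$ when $d\le5$. For $d\ge6$, apply Lemma 5 with $m=\min\{\lfloor d/2\rfloor-1,\lfloor300/\tau\rfloor\}$. For $\mathcal M$, take $m=\lfloor300/\tau\rfloor$.

For the second summand, we use the standard rotation example (compare [10], Example 4.3). Put $\sigma=1/(2\sqrt{N+1})\le\tau$, $C=\mathbb C$, and $\lambda Au=-i\sigma u$. This operator is monotone and $L$-Lipschitz. The sequence $x_n=q^n$ satisfies (2) for

$$q=\tfrac12\big(1+\sqrt{1-4\sigma^2}\big)+i\sigma,\qquad1-2\sigma^2\le|q|^2\le1.$$

Thus $R=1$ and $|x_n|^2\ge1/2$ for $n\le N+1$. For these $n$,

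$$\operatorname{res}(x_n)=\frac{\sigma|x_n|}\lambda\ge\frac L{4\tau\sqrt N}.\qquad\square$$

**Corollary 1.** *For $d\ge3$ and $N\ge1$, with constants as in Theorem 3,*

$$\inf_{\tau>0}W_{\mathcal P_d}\asymp N^{-1/4},\qquad\inf_{\tau>0}W_{\mathcal M_d}\asymp\min\big\{(d/N)^{1/4},N^{-1/6}\big\},\qquad\inf_{\tau>0}W_{\mathcal M}\asymp N^{-1/6}.$$

**Proof.** For the upper bounds, use Lemma 4 with $\tau=(dN)^{-1/4}$ or $\tau=N^{-1/3}$. For the lower bounds, we distinguish three ranges.

If $N^{-1/2}\le\tau\le1$, minimize the expressions in Theorem 3 over $\tau$.

If $\tau<N^{-1/2}$, then $W(\tau,N)\ge W(\tau,\lceil\tau^{-2}\rceil)$. By Theorem 3, this is at least an absolute positive constant.

If $\tau>1$, take $C=\mathbb R$ and $Ax=Lx$. The equation $q^2=(1-2\tau)q+\tau$ has a root $q<-1$, and the orbit $x_n=q^n$ gives $W\ge1$. □

## 4. Illustrations and Comparisons

We first record what method (3) achieves on the same problems. The convergence statement is that of [4], with the hypotheses reduced to those that its proof uses in finite dimensions.

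**Proposition 1.** *Assume Conditions 1 and 3, and let $\{x_n\}$ and $\{y_n\}$ be generated by (3).*

*(i) If $\dim H<\infty$ and Condition 2 holds, then $\{x_n\}$ converges to a solution.*

*(ii) If $\lambda_1=\mu/L$, then $\min_{1\le n\le N}\operatorname{res}(y_n)\le KLR/\sqrt N$, where $K$ depends only on $\mu$, $\alpha_1$, and $\sup_n\alpha_n$.*

**Proof.** We have $b_n\in\lambda_n(Ay_n+N_C(y_n))$, so every Minty point $z$ lies in every $T_n$. Inequalities (18)–(37) of [4] use only this inclusion and the assumptions on $\{\alpha_n\}$. They show that $\lim_n\|x_n-z\|$ exists and that $\sum_n\|v_n\|^2=O(R^2)$, where $v_n=x_n-x_{n-1}$. Since $P_{T_n}w_n-w_n=v_{n+1}/\alpha_n-v_n$, we get

$$\sum_n\operatorname{dist}^2(w_n,T_n)=O(R^2).$$

The step sizes decrease to a positive limit. So the step-size rule gives

$$\|b_n-(w_n-y_n)\|\le\frac{1+\mu}2\|w_n-y_n\|$$

for large $n$. In case (ii), this holds for all $n$, because $\lambda_n\equiv\mu/L$. The inequality implies $2\langle b_n,w_n-y_n\rangle\ge\|b_n\|^2$, and hence

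$$\frac{1-\mu}2\|w_n-y_n\|\le\|b_n\|\le2\operatorname{dist}(w_n,T_n).$$

As $\lambda_n\operatorname{res}(y_n)\le\|b_n\|$, statement (ii) follows.

In case (i), we obtain $x_n-y_n\to0$ and $\operatorname{res}(y_n)\to0$. Any cluster point of the bounded sequence $\{x_n\}$ is therefore a solution, and hence a Minty point. The distances to it converge, so it is the limit. □

Thus (3) converges from every starting point on the problems of Theorems 1 and 2. Table 1 compares the two methods quantitatively.

**Table 1.** Worst-case number of iterations needed to produce a residual of at most $\epsilon LR$, for small $\epsilon$ and $d\ge3$.

| Class | PRG (2), best constant step | Method (3), $\lambda_1=\mu/L$ |
|---|---|---|
| $\mathcal P_d$, $d$ fixed | $\Theta(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| $\mathcal M_d$ | $\Theta(\min\{d\epsilon^{-4},\epsilon^{-6}\})$ | $O(\epsilon^{-2})$ |
| $\mathcal M$ | $\Theta(\epsilon^{-6})$ | $O(\epsilon^{-2})$ |

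Two known estimates show that Theorem 2 cannot be strengthened in two natural directions.

**Remark 2** (the restriction $t<1$ is sharp)**.** Suppose that $Az=0$ for some $z\in C$, and that $A$ is pseudo-monotone on $C_1$. Then $\langle Aw_n,w_n-z\rangle\ge0$, and Malitsky's argument [3] applies. For $n\ge2$, the projection inequalities give

$$\langle v_{n+1}+\lambda Aw_n,x_{n+1}-z\rangle\le0,\qquad\langle v_n+\lambda Aw_{n-1},\Delta_n\rangle\ge0.$$

Combining these three inequalities with $w_n-w_{n-1}=v_n+\Delta_{n-1}$ yields

$$\|x_{n+1}-z\|^2+(1-2\tau)\|\Delta_n\|^2+(1-\tau)\|v_n\|^2\le\|x_n-z\|^2+\tau\|\Delta_{n-1}\|^2.$$

For $\tau\le1/3$, this gives $\sum_n\|v_n\|^2<\infty$. So every periodic orbit is constant.

**Remark 3** (the cycles need an operator that is not monotone on $C$)**.** Suppose that $A$ is monotone on $C$ and $\tau<1/2$. In the notation (9), we have $\langle r_{n+1}-r_n,v_{n+1}\rangle\ge0$ for $n\ge2$. This gives

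$$\|r_{n+1}\|^2-\|r_n\|^2\le\|e_n\|^2-\|\Delta_n+e_{n-1}\|^2.$$

Hence the potential $\Phi_n=\|r_n\|^2+\|e_{n-1}\|^2$ of Cai and Zheng [8] satisfies

$$\Phi_{n+1}\le\Phi_n-\big(\tfrac12-2\tau^2\big)\|\Delta_n\|^2.$$

On a periodic orbit, this forces $\Delta_n=0$ for all $n$, so the orbit is constant. The values of $A$ outside $C$ therefore cannot produce the cycles of Theorem 2 by themselves.

## 5. Discussion

For operators that are pseudo-monotone on the feasible set, the distinction drawn in Remark 1 of [4] reflects a real difference between the two methods. In $\mathbb R^3$, method (3) converges on every solvable Lipschitz problem of this kind, whereas (2) can diverge for every step size. On boxes of fixed dimension $d\ge3$, reducing the step size only lowers a worst-case residual floor of order $\lambda L^2R$. The best trade-off squares the $O(\epsilon^{-2})$ iteration bound available for (3).

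Our bounds do not match for pseudo-monotone problems on arbitrary convex sets. There, Corollary 1 places the best constant-step rate between $N^{-1/4}$ and $N^{-1/6}$. The examples that attain $N^{-1/6}$ are only shown to satisfy the Minty condition.

## Abbreviations

| | |
|---|---|
| VI | variational inequality |
| PRG | projected reflected gradient method |
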